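# A Short Proof of the Error Bound for the Distributed Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shuman, Vandergheynst, Kressner, and Frossard distribute lasso denoising over a network by replacing a graph wavelet transform with its Chebyshev polynomial approximation, and they bound the resulting change in the denoised signal. We give a short, self-contained proof of their bound. It needs no uniqueness lemma and no a priori estimates of the coefficients or residuals. Like the original, it applies to exact minimizers of the lasso with positive weights. The proof lowers the constant from $1$ to $8/27$, and removes the dependence on the number of wavelet scales from the final estimate. An example on two vertices shows that the constant in this final estimate is optimal over general unions of graph multiplier operators.

## I. Introduction

A sensor network can apply a polynomial graph filter by passing messages between neighbors, so a general filter is often replaced by a polynomial. When the filter is applied once, the effect of this replacement is easy to bound. When it sits inside an optimization problem, the output depends on it nonlinearly, and a stability argument is required.

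### A. The Denoising Task

Let $\mathbf y\in\mathbb R^N$ be a noisy signal, and let $\mathbf\Phi,\tilde{\mathbf\Phi}\in\mathbb R^{M\times N}$ be a transform and its approximation. We call the columns $\boldsymbol\phi_i$ of the transpose $\mathbf\Phi^*$ and the columns $\tilde{\boldsymbol\phi}_i$ of $\tilde{\mathbf\Phi}^*$ *atoms*. We write $\|\cdot\|$ for the Euclidean norm and $|\!|\!|\cdot|\!|\!|_2$ for the spectral norm.

Given weights $\mu_i>0$, set $\|\mathbf b\|_{1,\boldsymbol\mu}:=\sum_i\mu_i|b_i|$. The exact and approximate weighted lasso problems [2], [3] are

$$
\min_{\mathbf b\in\mathbb R^M}\ \tfrac12\|\mathbf y-\mathbf\Phi^*\mathbf b\|^2+\|\mathbf b\|_{1,\boldsymbol\mu},\tag{1}
$$

$$
\min_{\mathbf b\in\mathbb R^M}\ \tfrac12\|\mathbf y-\tilde{\mathbf\Phi}^*\mathbf b\|^2+\|\mathbf b\|_{1,\boldsymbol\mu}.\tag{2}
$$

Both objectives are continuous and coercive, so minimizers exist. Throughout, $\mathbf a$ and $\tilde{\mathbf a}$ denote arbitrary minimizers of (1) and (2). The main error guarantee of Shuman *et al.* [1, Proposition 6] is

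$$
\|\tilde{\mathbf\Phi}^*\tilde{\mathbf a}-\mathbf\Phi^*\mathbf a\|^2\le\frac{\|\mathbf y\|^3}{\min_i\mu_i}\,|\!|\!|\tilde{\mathbf\Phi}-\mathbf\Phi|\!|\!|_2.\tag{3}
$$

### B. Related Work

The closest argument to ours is the proof of (3) in [1], whose authors acknowledge the help of J. Fadili. In the context of sparse coding, Mehta and Gray [4, Lemma 12] also prove that the lasso reconstruction is stable under perturbation of the atoms. Kumagai [5] adapts their analysis to the largest error in a single atom, in order to remove a factor depending on the number of atoms. We use a weighted version of that error measure. Reference [6] treats the stability of pseudoinverse reconstruction under Chebyshev approximation.

The ingredients of our proof are known. The optimality conditions (7) are standard, and the identity in them appears in Osborne *et al.* [7] and is used in [4]. Bounding the correlation with an exact atom by the correlation with an approximate atom plus an error term, as in (10), is the basis of the stable dual scaling of Dantas and Gribonval [8, Section III]. Testing two solutions against each other and adding the results is a classical device, also used in [1]. We prove all of the facts that we need.

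### C. Main Contributions

The contributions of this paper are i) a shorter proof of (3), which eliminates the lasso coefficients in one step instead of estimating them; ii) the stronger bounds that the same lines yield; and iii) an example showing that the resulting bound for Chebyshev approximation is sharp over general unions of graph multiplier operators.

Section II recalls these operators and their approximations. Section III states the lasso bound, compares its proof with earlier ones, and presents the example. Section IV concludes, and the Appendix contains the proofs.

## II. Graph Multiplier Operators and Their Approximation

### A. The Chebyshev Polynomial Approximation

Let $\mathbf P\in\mathbb R^{N\times N}$ be symmetric and positive semi-definite, with largest eigenvalue $\lambda_{\max}>0$. In applications, $\mathbf P$ has the sparsity pattern of the graph Laplacian $\mathcal L$. Given bounded measurable multipliers $g_1,\ldots,g_\eta:[0,\lambda_{\max}]\to\mathbb R$, the associated *union of graph multiplier operators* is the vertical stack

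$$
\mathbf\Phi=[g_1(\mathbf P);\ldots;g_\eta(\mathbf P)]\in\mathbb R^{\eta N\times N}.
$$

The spectral graph wavelet transform [9] with $J$ scales has this form, with $\eta=J+1$.

Let $\overline T_k(\lambda):=T_k(2\lambda/\lambda_{\max}-1)$ be the shifted Chebyshev polynomials, and let $p_j^K$ be the expansion of $g_j$ in these polynomials, truncated after degree $K$. The order $K$ approximation of $\mathbf\Phi$ and its uniform error are

$$
\tilde{\mathbf\Phi}=[p_1^K(\mathbf P);\ldots;p_\eta^K(\mathbf P)],\qquad
B(K):=\max_j\sup_{\lambda\in[0,\lambda_{\max}]}|g_j(\lambda)-p_j^K(\lambda)|.
$$

### B. Approximation Error

The following two estimates are known; see [9, Lemma 6.1] and [1, Proposition 4].

**Proposition 1.** *If $\mathbf\Phi$ is a union of $\eta$ graph multiplier operators and $\tilde{\mathbf\Phi}$ is its order $K$ approximation, then*

$$
\max_i\|\boldsymbol\phi_i-\tilde{\boldsymbol\phi}_i\|\le B(K),\qquad
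|\!|\!|\mathbf\Phi-\tilde{\mathbf\Phi}|\!|\!|_2\le\sqrt\eta\,B(K).\tag{4}
$$

The analysis in [1] uses the second estimate. Ours needs only the first.

## III. Distributed Lasso

### A. The Error Bound

The next proposition requires no graph structure, rank condition, or smallness of the perturbation.

**Proposition 2.** *Let $\mathbf\Phi,\tilde{\mathbf\Phi}\in\mathbb R^{M\times N}$, $\mathbf y\in\mathbb R^N$, and $\mu_1,\ldots,\mu_M>0$. Put $\delta:=\max_i\|\boldsymbol\phi_i-\tilde{\boldsymbol\phi}_i\|/\mu_i$. Then all minimizers $\mathbf a$ of (1) and $\tilde{\mathbf a}$ of (2) satisfy*

$$
\|\tilde{\mathbf\Phi}^*\tilde{\mathbf a}-\mathbf\Phi^*\mathbf a\|^2
\le\frac8{27}\,\delta\,\|\mathbf y\|^3
\le\frac8{27}\,\frac{\|\mathbf y\|^3}{\min_i\mu_i}\,|\!|\!|\tilde{\mathbf\Phi}-\mathbf\Phi|\!|\!|_2.\tag{5}
$$

In particular, (3) holds. In the setting of Section II, the first inequalities of (4) and (5) give

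$$
\|\tilde{\mathbf\Phi}^*\tilde{\mathbf a}-\mathbf\Phi^*\mathbf a\|^2\le\frac8{27}\,\frac{\|\mathbf y\|^3}{\min_i\mu_i}\,B(K).\tag{6}
$$

The corresponding wavelet estimate in [1, Section VI] has $\sqrt{J+1}$ in place of $8/27$.

To describe the idea, denote the reconstructions and residuals by

$$
\mathbf x:=\mathbf\Phi^*\mathbf a,\qquad \mathbf r:=\mathbf y-\mathbf x,\qquad
\tilde{\mathbf x}:=\tilde{\mathbf\Phi}^*\tilde{\mathbf a},\qquad \tilde{\mathbf r}:=\mathbf y-\tilde{\mathbf x}.
$$

A minimizer cannot be improved by changing one coordinate or by rescaling. These two facts give

$$
|\langle\boldsymbol\phi_i,\mathbf r\rangle|\le\mu_i\ \text{ for all } i,\qquad
\|\mathbf a\|_{1,\boldsymbol\mu}=\langle\mathbf x,\mathbf r\rangle.\tag{7}
$$

The first fact for problem (2), together with the second for problem (1), yields

$$
\langle\mathbf x,\tilde{\mathbf r}\rangle\le(1+\delta\|\tilde{\mathbf r}\|)\,\langle\mathbf x,\mathbf r\rangle.\tag{8}
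$$

The coefficients and the matrices no longer appear in (8), and (5) follows from it by elementary inequalities. The Appendix gives the full argument.

### B. Comparison with Other Proofs

The proof in [1] first establishes uniqueness of the reconstruction through a strict convexity lemma. It then quotes a variational inequality for each problem, rearranges their sum around $\mathbf y$, and substitutes the result into an expansion of $\|\mathbf x-\tilde{\mathbf x}\|^2$. This leaves an expression in the norms of both coefficient vectors and both residuals, which are bounded separately by comparison with $\mathbf b=\mathbf 0$.

The proof in [4], for signals and atoms in the unit ball, passes through three successive stability statements: for the optimal value, for the norm of the reconstruction, and for the reconstruction itself.

In our proof, the identity in (7) accounts for both the main term and the perturbation term of (8), so there is no coefficient norm left to estimate. The residuals need no separate estimate either, because the final bound is $\delta$ times a product of three numbers with sum $2\|\mathbf y\|$. Uniqueness of the reconstruction becomes a consequence: it is the case $\tilde{\mathbf\Phi}=\mathbf\Phi$ of (5).

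### C. An Extremal Example

This example plays no role in the proof of Proposition 2. Take two vertices joined by an edge of weight one, and let $\mathbf P=\mathcal L$, so that $\lambda_{\max}=2$. For $K\ge1$ and $0<\theta\le\frac12$, set

$$
\begin{aligned}
g_1&=1-\theta^2-\theta\,\overline T_1+\theta^2\,\overline T_{2K}, &\qquad \mathbf y&=(3,0),\\
g_2&=1+\theta\,\overline T_1-\theta^2\,\overline T_{2K}, & \mu_i&=2-\theta^2\quad(1\le i\le4).
\end{aligned}\tag{9}
$$

**Proposition 3.** *For the data (9), $B(K)=\theta^2$ and $\|\mathbf x-\tilde{\mathbf x}\|^2=4\theta^2$. In both (6) and the first inequality of (5), the ratio of the left-hand side to the right-hand side is $1-\theta^2/2$.*

Letting $\theta\to0$ shows that $8/27$ cannot be lowered in either inequality, and that $B(K)$ in (6) cannot be replaced by a higher power of $B(K)$. We do not claim that the constant is optimal for a particular wavelet family, or in the spectral norm bound in (5).

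## IV. Concluding Remarks

We gave a direct proof of the lasso error bound of [1]. The main points are:

- The bound follows from two one-parameter variations of a minimizer, the Cauchy–Schwarz inequality, and the arithmetic–geometric mean inequality.
- The largest weighted error in a single atom controls the reconstruction error. Hence the number of multipliers does not appear explicitly in (6).
- The constant $8/27$ in (6) is optimal over general unions of graph multiplier operators, for every order $K\ge1$.

## V. Appendix

*Proof of Proposition 1.* Each matrix $\mathbf E_j:=(g_j-p_j^K)(\mathbf P)$ is symmetric, with eigenvalues in $[-B(K),B(K)]$. Thus $\|\mathbf E_j\mathbf f\|\le B(K)\|\mathbf f\|$ for all $\mathbf f$. Every $\boldsymbol\phi_i-\tilde{\boldsymbol\phi}_i$ is a column of some $\mathbf E_j$, which gives the first estimate. The second follows from $\|(\mathbf\Phi-\tilde{\mathbf\Phi})\mathbf f\|^2=\sum_j\|\mathbf E_j\mathbf f\|^2$. ∎

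*Proof of Proposition 2.* Neither adding $t$ to $a_i$ nor multiplying $\mathbf a$ by $1+t$ can decrease the objective in (1). For $|t|<1$, we therefore have

$$
0\le\mu_i|t|-t\langle\boldsymbol\phi_i,\mathbf r\rangle+\tfrac{t^2}2\|\boldsymbol\phi_i\|^2,\qquad
0\le t\bigl(\|\mathbf a\|_{1,\boldsymbol\mu}-\langle\mathbf x,\mathbf r\rangle\bigr)+\tfrac{t^2}2\|\mathbf x\|^2.
$$

Dividing by $|t|$ and letting $t\to0$ from each side proves (7). The same argument applies to (2), so

$$
|\langle\boldsymbol\phi_i,\tilde{\mathbf r}\rangle|
\le|\langle\tilde{\boldsymbol\phi}_i,\tilde{\mathbf r}\rangle|+\|\boldsymbol\phi_i-\tilde{\boldsymbol\phi}_i\|\,\|\tilde{\mathbf r}\|
\le\mu_i(1+\delta\|\tilde{\mathbf r}\|).\tag{10}
$$

Multiplying by $|a_i|$, summing over $i$, and using the identity in (7) gives (8). Since $\tilde{\mathbf r}-\mathbf r=\mathbf x-\tilde{\mathbf x}$ and $\mathbf x=\mathbf y-\mathbf r$, inequality (8) and Cauchy–Schwarz yield

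$$
\langle\mathbf x,\mathbf x-\tilde{\mathbf x}\rangle
\le\delta\|\tilde{\mathbf r}\|\,\langle\mathbf y-\mathbf r,\mathbf r\rangle
\le\delta\,\|\mathbf r\|\,\|\tilde{\mathbf r}\|\,(\|\mathbf y\|-\|\mathbf r\|).
$$

Exchange the roles of the two problems and add:

$$
\|\mathbf x-\tilde{\mathbf x}\|^2
\le\delta\,\|\mathbf r\|\,\|\tilde{\mathbf r}\|\,\bigl(2\|\mathbf y\|-\|\mathbf r\|-\|\tilde{\mathbf r}\|\bigr)
\le\delta\left(\frac{2\|\mathbf y\|}{3}\right)^{3}.
$$

The last step is trivial if $2\|\mathbf y\|-\|\mathbf r\|-\|\tilde{\mathbf r}\|<0$, and is the arithmetic–geometric mean inequality otherwise. The second inequality of (5) holds because the norm of any row of a matrix is at most the spectral norm of the matrix. ∎

*Proof of Proposition 3.* Since $1\le K<2K$, truncation removes exactly the terms $\pm\theta^2\overline T_{2K}$ from (9). Hence $B(K)=\theta^2$. We have $\overline T_1(\mathcal L)=\mathcal L-\mathbf I$, whose eigenvalues are $\pm1$, so $\overline T_{2K}(\mathcal L)=\mathbf I$. Therefore

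$$
\mathbf\Phi^*=\begin{bmatrix}1&\theta&1-\theta^2&-\theta\\ \theta&1&-\theta&1-\theta^2\end{bmatrix},\qquad
\tilde{\mathbf\Phi}^*=\begin{bmatrix}1-\theta^2&\theta&1&-\theta\\ \theta&1-\theta^2&-\theta&1\end{bmatrix},
$$

and $\delta=\theta^2/(2-\theta^2)$.

Consider $\mathbf a=(1,0,0,0)$ and $\tilde{\mathbf a}=(0,0,1,0)$. They give $\mathbf x=(1,\theta)$, $\mathbf r=(2,-\theta)$, $\tilde{\mathbf x}=(1,-\theta)$, and $\tilde{\mathbf r}=(2,\theta)$, so that

$$
\mathbf\Phi\mathbf r=(2-\theta^2,\ \theta,\ 2-\theta^2,\ \theta^3-3\theta),\qquad
\tilde{\mathbf\Phi}\tilde{\mathbf r}=(2-\theta^2,\ 3\theta-\theta^3,\ 2-\theta^2,\ -\theta).
$$

Because $0<\theta\le\frac12$, every entry has absolute value at most $\mu_i=2-\theta^2$. Thus, for every $\mathbf b\in\mathbb R^4$,

$$
\begin{aligned}
\tfrac12\|\mathbf y-\mathbf\Phi^*\mathbf b\|^2+\|\mathbf b\|_{1,\boldsymbol\mu}
&\ge\langle\mathbf r,\mathbf y-\mathbf\Phi^*\mathbf b\rangle-\tfrac12\|\mathbf r\|^2+\|\mathbf b\|_{1,\boldsymbol\mu}\\
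&\ge\langle\mathbf r,\mathbf y\rangle-\tfrac12\|\mathbf r\|^2,
\end{aligned}
$$

with equality throughout at $\mathbf b=\mathbf a$. So $\mathbf a$ minimizes (1), and in the same way $\tilde{\mathbf a}$ minimizes (2). By the uniqueness noted in Section III-B, all other minimizers give the same reconstructions.

Finally, $\|\mathbf x-\tilde{\mathbf x}\|^2=4\theta^2$, while both right-hand sides in question equal $8\theta^2/(2-\theta^2)$. The ratio is $1-\theta^2/2$. ∎
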